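# Trajectory Readout for Local Temperature Sampling of Separated Mixtures with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Local temperature sampling divides the covariance of every mode of a mixture by $k$ and keeps the means and weights, given only a diffusion model of the original mixture. The existing guarantee at no extra inference cost concerns isotropic Gaussian modes with one known variance. We show that, for separated modes, an ordinary run of the deterministic sampler already contains the answer. A fixed linear combination of its intermediate predictions recovers the mean of the mode it has entered, and rescaling the sample about that mean gives every temperature at once.

With exact scores, we prove Wasserstein error $\varepsilon\sigma$ in $\mathbb R^d$ for all $k\ge1$. The modes must have covariance at most $\sigma^2I$, become log-concave when blurred at scale $\sigma$, and be identifiable, with error probability $(\varepsilon/d)^C$, through noise of size $\sigma\,\mathrm{polylog}(d/\varepsilon)$. Their number, shapes and covariances are otherwise arbitrary and unknown. For $N$ Gaussian modes, separation $C\sigma\sqrt{\log(Nd/\varepsilon)}$ between means suffices. Order $\sigma\sqrt{\log N}$ is necessary for any algorithm that tolerates denoiser error $N^{-1/4}$.

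## 1 Introduction

Users of a generative model often want samples that are more concentrated, or more varied, than its training data. Xu et al. [1] formulate a version of this goal that does not lose modes. Given a model of an unknown Gaussian mixture, *local temperature sampling* asks for the change

$$\sum_m w_m\,\mathcal N(\mu_m,\Sigma_m)\ \longrightarrow\ \sum_m w_m\,\mathcal N(\mu_m,\Sigma_m/k).$$

They seek a method that (a) needs no training, (b) works with deterministic samplers, (c) adds no score evaluations, and (d) comes with a proof. Their method, Temporal Score Rescaling (TSR), is exact for one isotropic Gaussian of known variance. They also bound its score error for well-separated mixtures whose components share that variance. Unknown covariances and non-Gaussian modes are left open.

In this work we meet all four requirements for such modes, provided that they can be told apart through noise. We leave the sampler unchanged. Once it has committed to a mode, its predictions follow the curve they would follow if that mode were the whole data distribution. At infinite noise, that curve ends at the mean of the mode. The sampler never visits this end, because the other modes interfere there, but we can extrapolate to it. Given the resulting estimate $\hat\mu$ and the ordinary sample $X$, we output $\hat\mu+(X-\hat\mu)/\sqrt k$. We call this *trajectory readout*.

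We prove three results, the first two for exact scores and exact integration.

- **General modes (Theorem 1).** Suppose each mode has covariance at most $\sigma^2I$ and is log-concave after blurring at scale $\sigma$. If the modes overlap little at noise level $\sigma\,\mathrm{polylog}(d/\varepsilon)$, then $O(\log(d/\varepsilon))$ predictions give the mean to Euclidean error $\varepsilon\sigma$. The absolute values of the coefficients sum to at most 4.
- **Gaussian modes (Theorem 2).** For arbitrary covariances bounded by $\sigma^2I$, separation at any noise level $\tau\le\sigma$ suffices, if the overlap there is exponentially small in $(\sigma/\tau)\log(\sigma d/\tau\varepsilon)$.
- **Limits (Theorem 3).** Separation of order $\sigma\sqrt{\log N}$ is necessary for algorithms that tolerate small model error. The exponential cost in $\sigma/\tau$ is necessary for the coefficients of a linear readout.

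## 2 Prior Art

**Temperature in Diffusion Models.** Sampling from $p^k$ has been approached by finetuning [2] and by particle reweighting [3], both at extra cost. For one centered Gaussian, a time shift combined with a score rescaling is exact for every covariance [5]. On mixtures, this operation changes the weights of the modes, which is its purpose in [4]. Scaling the sampler's noise also distorts the weights [1]. TSR is the closest method to ours in its aims, but it cannot scale two different variances by the same factor (Section 3).

**Contraction Toward a Center.** Multimodal truncation in GANs moves a sample toward a cluster center, computed beforehand from many samples [6]. Our last step is the same, with the center obtained from a single run. That diffusion samplers commit to a mode during a limited range of noise levels is the subject of work on critical windows and speciation [7, 8].

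**Smoothness of the Probability Flow.** Polynomial approximation of trajectories is used to integrate the flow in [9, 10]. We use Richardson extrapolation to reach a point that is not on the actual trajectory. Our derivative estimate follows the strategy of [11], which bounds all flattenings of posterior cumulants and integrates by parts so as to lose only one factor $\sqrt d$. An $L^2$ form of that strategy appears in [12]. Lemma A.4 is the cumulant lemma of [11], reproved with an explicit constant. That paper treats near-quadratic potentials at fixed order, and also computes noisy means through an auxiliary flow. We need growing orders and arbitrary log-concave laws at high noise, for which we use results of Klartag and Lehec [13, 14].

## 3 Analysis

We first examine one Gaussian $\mathcal N(\mu,\Sigma)$. At noise level $u$, the deterministic sampler is at

$$x(u)=\mu+(\Sigma+u^2I)^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I).$$

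### 3.1 Rescaling an Anisotropic Gaussian

Multiplying the score by $r(u)$ multiplies the output's standard deviation, in an eigendirection of variance $\lambda$, by

$$\exp\Big(-\int_0^\infty\frac{(r(u)-1)\,u}{\lambda+u^2}\,du\Big).$$

TSR uses $r(u)=(\sigma^2+u^2)/(\sigma^2/k+u^2)$. For $k\ne1$, the function $r-1$ has constant sign, so the factor is strictly monotone in $\lambda$. No setting of the parameters is correct for two distinct positive eigenvalues.

### 3.2 Finding the Mean at Bounded Noise

In a mixture, the single-mode formulas apply only below the level $\tau$ at which modes start to overlap. With $\rho=1/u$, the denoiser's prediction along the trajectory is

$$f(\rho)=\mu+\rho\Sigma(I+\rho^2\Sigma)^{-1/2}\xi. \tag{1}$$

For $\Sigma=\sigma^2I$, the prediction at level $\tau$ has root mean square distance $\sigma^2\sqrt{d/(\sigma^2+\tau^2)}$ from $\mu$. Making this $\varepsilon\sigma$ requires $\tau$ of order $\sigma\sqrt d/\varepsilon$.

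Combining the predictions of the standard stochastic sampler does not help. They form a martingale, so a fixed affine combination equals the first prediction plus an orthogonal term.

The deterministic curve (1), however, is smooth and satisfies $f(0)=\mu$. Extrapolation replaces the factor $\sqrt d/\varepsilon$ by a constant for Gaussians, and by a polylogarithm for general modes.

## 4 Formulation

### 4.1 Preliminaries

Let $p=\sum_{m=1}^Nw_mp_m$, where $p_m$ has mean $\mu_m$ and finite covariance. Let $(M,Y)$ be a random label and a sample from that mode, and let $Z\sim\mathcal N(0,I)$ be independent of them. Write $q_u$ for the density of $Y+uZ$. The probability flow [16] is

$$x'(u)=v(x(u),u),\qquad v(x,u)=-u\nabla\log q_u(x)=\mathbb E[Z\mid Y+uZ=x].$$

The field is smooth and has linear growth in $x$, locally uniformly in $u>0$. A *trajectory* is a solution with $x(u)\sim q_u$ for every $u>0$. Since $\mathbb E|x'(u)|^2\le d$, it has an endpoint $X=x(0^+)\sim p$. Throughout, $C$ and $c$ denote positive absolute constants, and $0<\varepsilon\le1/2$.

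### 4.2 Trajectory Readout

The target $p^{(k)}$ is the law of $\mu_M+(Y-\mu_M)/\sqrt k$. It has the same weights and means as $p$, with every covariance divided by $k$. For Gaussian modes it is the target of [1].

**Definition (Width and Overlap).** A mode has *width at most $\sigma$* if $\mathrm{Cov}(p_m)\preceq\sigma^2I$ and $p_m*\mathcal N(0,\sigma^2I)$ is log-concave. The *overlap* $\eta(\tau)$ is the smallest error probability of a classifier that guesses $M$ from $Y+\tau Z$.

Every log-concave law with covariance at most $\sigma^2I$ has width at most $\sigma$, including degenerate ones. So does every law supported in a ball of radius $\sigma$, since all its posterior covariances are at most $\sigma^2I$. The class is closed under products. A mode may therefore be discrete or curved, and may have diameter of order $\sigma\sqrt d$.

For a blur $b\ge0$, define the prediction

$$f_b(\rho)=x(u)-\frac{v(x(u),u)}{u\rho^2},\qquad u^2=b^2+\rho^{-2}.$$

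This is the denoiser for the blurred data $p*\mathcal N(0,b^2I)$, and $b=0$ gives the usual prediction. Given nodes $\rho_j$ and coefficients $a_j$ with $\sum_ja_j=1$, set

$$\hat\mu=\sum_ja_jf_b(\rho_j),\qquad X_k=\hat\mu+\frac{X-\hat\mu}{\sqrt k}. \tag{2}$$

We measure the error by

$$\mathrm{Err}=\inf\ \mathbb E\big(|X-Y|+|\hat\mu-\mu_M|\big),$$

where the infimum is over couplings of the trajectory with $(M,Y)$. It controls all temperatures together:

$$W_1\big(\mathrm{Law}(X_k),p^{(k)}\big)\le\max(1,k^{-1/2})\,\mathrm{Err}\qquad\text{for all }k>0.$$

**General Modes.** Put $h=8n^2/\tau$. An *$(n,\tau)$-stencil* consists of nodes $\rho_j\in[2/\tau,h]$ and coefficients such that $\sum_j|a_j|\le4$ and $\sum_ja_jQ(\rho_j)=Q(0)$ for all polynomials $Q$ of degree less than $n$. Section 4.3 constructs them.

**Theorem 1.** *Suppose every mode has width at most $\sigma$. Let $n\ge\log(8d)$ be an integer and let $\tau\ge Cn^7\sigma$. With $b=\sigma$ and any $(n,\tau)$-stencil,*

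$$\mathrm{Err}\le\sigma\sqrt d\,\Big(\frac{Cn^7\sigma}{\tau}\Big)^n+Cd\,\tau\,\eta(\tau)^{1/5}.$$

*In particular, take $n=\lceil\log(8d/\varepsilon)\rceil$ and $\tau=C'n^7\sigma$ for a large absolute constant $C'$. If $\eta(\tau)\le(\varepsilon/d)^{C'}$, then $\mathrm{Err}\le\varepsilon\sigma$.*

**Gaussian Modes.** Here the noise level at which the modes separate can be much smaller than their width.

**Theorem 2.** *Suppose $p_m=\mathcal N(\mu_m,\Sigma_m)$ with $0\preceq\Sigma_m\preceq\sigma^2I$. Let $0<\tau\le\sigma$ and $K=\sigma/\tau$. There is a readout with $b=0$, depending only on $\sigma,\tau,d,\varepsilon$, that has at most $CK\log(Kd/\varepsilon)$ nodes, all at noise levels at most $\tau$, and satisfies $\sum_j|a_j|\le(Kd/\varepsilon)^{CK}$. For an absolute constant $C'$,*

$$\eta(\tau)\le\Big(\frac{\varepsilon}{Kd}\Big)^{C'K}\quad\Longrightarrow\quad\mathrm{Err}\le\varepsilon\sigma .$$

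**Limits.** Part (a) below applies to every algorithm, with any number of queries. Part (b) shows that the exponent $K$ in the coefficient bound has the right order.

**Theorem 3.**

*(a) Fix $k>1$. For all large $d$, there is a mixture $p$ of $N=8^d$ Gaussians $\mathcal N(\mu_m,I)$, with means at least $c\sqrt{\log N}$ apart, that has the following property. At every noise level, the denoiser of $p'=\mathcal N(0,2I)$ differs from that of $p$ by at most $N^{-1/4}$ in expected norm under $q_u$, yet $W_1(p^{(k)},p'^{(k)})\ge c_k\sqrt d$ with $c_k>0$. Any algorithm given that denoiser therefore has error at least $c_k\sqrt d/2$ for $p$ or for $p'$.*

*(b) Let $K=\sigma/\tau\ge4$ and $\varepsilon\le1/(4K^2)$. Let $\hat\mu$ be a fixed affine combination of states and ordinary predictions at noise levels at most $\tau$. If $\mathbb E|\hat\mu-\mu|\le\varepsilon\sigma$ for every one-dimensional $\mathcal N(\mu,\lambda)$ with $\lambda\le\sigma^2$, then $\sum_j|a_j|\ge\varepsilon^{1-K/10}$.*

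Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

### 4.3 Readout in Diffusion and Flow Matching

> **Sampling with Trajectory Readout**
>
> 1. Run the unmodified deterministic sampler on a grid containing the nodes.
> 2. At each node, add $a_jf_b(\rho_j)$ to a running sum $\hat\mu$.
> 3. For any desired $k$, return $\hat\mu+(X-\hat\mu)/\sqrt k$.

This stores one additional vector and makes no additional model calls.

**Choosing a Stencil.** One choice is the $n$ Chebyshev extreme points of $[h/n^2,h]$, with $a_j=\prod_{i\ne j}\rho_i/(\rho_i-\rho_j)$. These coefficients alternate in sign, so

$$\sum_j|a_j|=T_{n-1}\Big(\frac{n^2+1}{n^2-1}\Big)=\cosh\Big((n-1)\log\frac{n+1}{n-1}\Big)\le\cosh2<4 .$$

An existing grid also works, if its points in $[2/\tau,h]$ come within $3/\tau$ of every point of $[0,h]$. Markov's polynomial inequality gives $\|Q'\|_\infty\le\tau\|Q\|_\infty/4$ on $[0,h]$. Hence $|Q(0)|\le4\max_j|Q(\rho_j)|$, and linear programming duality supplies the coefficients.

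**Model Parameterizations.** For $x_t=\alpha_tY+\beta_tZ$, use $u=\beta_t/\alpha_t$ and $x(u)=x_t/\alpha_t$. Then $v$ is the usual noise prediction. For flow matching with $\alpha_t=1-t$ and $\beta_t=t$, it equals $x_t$ plus $1-t$ times the predicted velocity.

**Inexact Samplers.** Suppose the computed endpoint and predictions are each within $\gamma$, in expected norm, of those of an exact trajectory. By linearity, $\mathrm{Err}$ increases by at most $(1+\sum_j|a_j|)\gamma$. In Theorem 1 this is at most $5\gamma$.

## 5 Applications

### 5.1 Gaussian Mixtures with Unknown Covariances

Suppose that $\Sigma_m\preceq\sigma^2I$ for all $m$, and that for all $m\ne l$,

$$\frac{|\mu_m-\mu_l|^2}{\sigma^2}+\frac{\|\Sigma_m-\Sigma_l\|_F^2}{\sigma^4}\ \ge\ R .$$

At noise level $\sigma$, all covariances lie between $\sigma^2I$ and $2\sigma^2I$. The Gaussian formula for the Bhattacharyya coefficient then gives $\eta(\sigma)\le Ne^{-cR}$. By Theorem 2, $R\ge C\log(Nd/\varepsilon)$ implies $\mathrm{Err}\le\varepsilon\sigma$. Modes may thus be separated by their means or by their covariances alone.

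If also $\Sigma_m\succeq\lambda I$, adding $\mathcal N(0,\alpha^2I)$ to $X_k$ gives total variation error at most

$$\max(1,k^{-1/2})\,\varepsilon\sigma/\alpha+C\sqrt d\,k\alpha^2/\lambda .$$

Total variation guarantees therefore cost only further logarithmic terms in $R$ and in the number of nodes.

### 5.2 Thin Modes with Small Gaps

Suppose the Gaussian modes lie on affine subspaces at mutual distance at least $\Delta>0$. Separating hyperplanes give $\eta(\tau)\le Ne^{-\Delta^2/8\tau^2}$. For small enough $\tau$ this meets the condition of Theorem 2, however small $\Delta/\sigma$ is. The coefficients are then large, so this case needs very accurate predictions.

### 5.3 Non-Gaussian Modes

For modes of width at most $\sigma$ and $\tau\ge\sigma$, each noisy mode is log-concave with covariance at most $2\tau^2I$. Its one-dimensional marginals therefore have exponential tails at scale $\tau$. If the means are at least $\Delta$ apart, the nearest-mean classifier gives $\eta(\tau)\le CNe^{-c\Delta/\tau}$. Theorem 1 then yields $\mathrm{Err}\le\varepsilon\sigma$ whenever

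$$\Delta\ge C\sigma\log^8(Nd/\varepsilon).$$

At $k=\infty$, one run returns the mean of its mode to accuracy $\varepsilon\sigma$. Averaging samples from a mode with covariance $\sigma^2I$ needs $d/\varepsilon^2$ of them to reach that root mean square error.

## 6 Discussion

For separated mixtures, local temperature can be read from an unmodified deterministic run. The user supplies a bound on the width and a noise level at which the modes are distinguishable. No covariance is estimated, and the model is evaluated only where the base sampler already evaluates it.

There are three limitations. The theorems do not cover substantially overlapping modes. They show how a sampler's errors pass through the readout, but do not bound those errors for a trained network. Finally, the exponent 7 in Theorem 1 is not optimized, and we have run no experiments to determine useful parameters on real data.

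## Impact Statement

This work is theoretical. The readout inherits the biases of the model it is applied to, including errors in the weights of its modes.

## A Proof of the Upper Bounds

We state four lemmas and deduce the theorems in Section A.1. The lemmas are proved in Section A.2.

Notation:

- $\|U\|_r=(\mathbb E|U|^r)^{1/r}$ for a random vector $U$.
- The Poincaré constant of a law is the least $P$ such that $\mathrm{Var}\,g\le P\,\mathbb E|\nabla g|^2$ for all smooth $g$.
- A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups.
- For a log-concave vector $Y$, we write $D(z,\rho)$, $\kappa_j(z,\rho)$ and $P_\rho(z)$ for the mean, the $j$th cumulant tensor and the Poincaré constant of $Y$ given $\rho Y+Z=z$. Expectations of these are over $z\sim\rho Y+Z$.

This posterior is $\rho^2$-strongly log-concave, so the Brascamp–Lieb inequality gives $P_\rho\le\rho^{-2}$.

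### A.1 Proof of the Theorems

**Lemma A.1 (From One Mode to a Mixture).** *Suppose that $p_m*\mathcal N(0,b^2I)$ is log-concave and $\mathrm{Cov}(p_m)\preceq\sigma^2I$ for every $m$. Suppose all nodes satisfy $b^2+\rho_j^{-2}\le\tau^2$, and put $A=\sum_j|a_j|$. If the readout has $\mathbb E|\hat\mu-\mu_m|\le E_0$ whenever the data law is a single $p_m$, then for the mixture*

$$\mathrm{Err}\le E_0+Cd\,(A\tau+\sigma)\,\eta(\tau)^{1/5}.$$

**Lemma A.2 (Derivatives Along the Flow).** *Let $Y$ have a log-concave density. Let $z'(\rho)=D(z(\rho),\rho)$ with $z(\rho)\sim\rho Y+Z$, and put $f(\rho)=D(z(\rho),\rho)$. For all $n\ge1$ and $\rho>0$,*

$$\|f^{(n)}(\rho)\|_2\le\sqrt d\,(Cn^5)^n\,\big(\mathbb EP_\rho^{\,n+1}\big)^{1/2}.$$

**Lemma A.3 (Posteriors at High Noise).** *Let $Y$ have a log-concave density with covariance at most $\sigma^2I$. If $n\ge\log(2d)$ and $\rho\sigma\le c/\log(2d)$, then $\mathbb EP_\rho^{\,n+1}\le(Cn\sigma^2)^{n+1}$.*

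**Lemma A.4 (Cumulants, after [11]).** *For a law with Poincaré constant $P$ and any $j\ge2$, every flattening of the $j$th cumulant tensor has operator norm at most $j!\,(2\sqrt P)^j$.*

**Proof of Theorem 1.** The nodes satisfy $\sigma^2+\rho_j^{-2}\le\sigma^2+\tau^2/4\le\tau^2$. By Lemma A.1, it is enough to treat a single mode, with mean $\mu$.

Let $Y^\circ$ be this mode blurred by $\mathcal N(0,\sigma^2I)$. It is log-concave, with mean $\mu$ and covariance at most $2\sigma^2I$. Put $z(\rho)=\rho\,x(u)$, where $u^2=\sigma^2+\rho^{-2}$. Then $z(\rho)\sim\rho Y^\circ+Z$. Differentiation and Tweedie's formula give

$$z'(\rho)=f_\sigma(\rho)=\mathbb E[Y^\circ\mid\rho Y^\circ+Z=z(\rho)].$$

Since $h\sigma\le8/(Cn^5)$, Lemmas A.2 and A.3 apply to $Y^\circ$ on $(0,h]$. They give

$$\|f_\sigma^{(n)}(\rho)\|_2\le B:=\sqrt d\,(Cn^5)^n(C\sqrt n\,\sigma)^{n+1}.$$

Let $Q$ be the Taylor polynomial of $f_\sigma$ at $h$ of degree $n-1$. The integral remainder and Minkowski's inequality give $\|f_\sigma(\rho)-Q(\rho)\|_2\le Bh^n/n!$ on $(0,h]$.

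As $\rho\to0$, the posterior weight $e^{\rho\langle z,y\rangle-\rho^2|y|^2/2}$ tends to 1 and is bounded by $e^{|z|^2/2}$. Thus $D(z,\rho)\to\mu$ locally uniformly in $z$, and $f_\sigma(\rho)\to\mu$ in probability. Fatou's lemma gives $\|\mu-Q(0)\|_2\le Bh^n/n!$. The stencil reproduces $Q(0)$, so

$$\|\hat\mu-\mu\|_2\le\frac{5Bh^n}{n!}\le\sigma\sqrt d\,\Big(\frac{Cn^7\sigma}{\tau}\Big)^n.\qquad\square$$

**Proof of Theorem 2.** Substitute $\sigma\rho=2\omega/(1-\omega^2)$ in (1). In an eigendirection of variance $\lambda\le\sigma^2$, the coefficient of $\xi$ becomes

$$g_\lambda(\omega)=\frac{2\lambda\omega/\sigma}{(1-e^{i\phi}\omega^2)^{1/2}(1-e^{-i\phi}\omega^2)^{1/2}},\qquad\cos\phi=1-\frac{2\lambda}{\sigma^2}.$$

This function is holomorphic in the unit disc, with $g_\lambda(0)=0$ and $|g_\lambda(\omega)|\le\sigma/(1-|\omega|)$.

Let $n=\lceil9K\log(16Kd/\varepsilon)\rceil$ and $r=1-1/(4K)$. For $1\le j\le n$, set

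$$\zeta_j=8K(1+j/n),\qquad t_j=\frac{\zeta_j-1}{\zeta_j+1},\qquad\omega_j=rt_j .$$

Then $1/(9K)\le1-t_j\le1/(4K)$. Hence $\omega_j\ge1-1/(2K)$, and the corresponding nodes satisfy $\rho_j\ge1/\tau$.

Let $\beta(t)=\prod_j(t_j-t)/(1-t_jt)$, which has modulus one on the unit circle, and let $c_j=-\beta(0)/(t_j\beta'(t_j))$. For $G$ holomorphic near the closed disc, integrating $G(t)\beta(0)/(t\beta(t))$ around the circle gives

$$\Big|G(0)-\sum_jc_jG(t_j)\Big|\le\beta(0)\max_{|t|=1}|G|\le e^{-n/(9K)}\max_{|t|=1}|G|. \tag{3}$$

Taking $G=1$ shows that $\sum_ic_i\ge1/2$. Put $a_j=c_j/\sum_ic_i$. Taking $G(t)=g_\lambda(rt)$ gives

$$\Big|\sum_ja_jg_\lambda(\omega_j)\Big|\le8K\sigma e^{-n/(9K)}\qquad\text{for all }\lambda\le\sigma^2 .$$

Thus $E_0\le8K\sigma\sqrt d\,e^{-n/(9K)}\le\varepsilon\sigma/2$. To bound the coefficients, note that

$$|\beta'(t_j)|\ge\prod_{i\ne j}\frac{|\zeta_i-\zeta_j|}{\zeta_i+\zeta_j}\ge\frac{(j-1)!\,(n-j)!}{(4n)^{n-1}}\ge C^{-n}.$$

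So $A\le C^n\le(Kd/\varepsilon)^{CK}$, and Lemma A.1 completes the proof. $\square$

### A.2 Proof of the Lemmas

**Proof of Lemma A.1.** Write $\eta=\eta(\tau)$. If $\eta=0$, there is only one mode and the claim is immediate. Otherwise put $\tau_0=\tau\eta^{1/4}$. Let $\pi(u)$ be the posterior law of the label given $x(u)$, and let $v_m$ be the velocity field of $p_m$. Then $v=\sum_m\pi_mv_m$.

**The label posterior barely moves.** Fix $u\le\tau$. Let $(M_1,Z_1)$ and $(M_2,Z_2)$ be conditionally independent posterior draws of the label and noise, given $x(u)$. Overlap increases with noise, so $\Pr(M_1\ne M_2)\le2\eta$. By Cauchy–Schwarz,

$$\mathbb E\sum_m\pi_m|v-v_m|\le\mathbb E\big[|Z_1-Z_2|\,\mathbf 1_{M_1\ne M_2}\big]\le2\sqrt{d\eta}. \tag{4}$$

The logarithmic derivative of the posterior weight $e^{-|x(u)-y|^2/2u^2}$ is $H/u$, where $H=\langle Z,Z-v\rangle$ and $Z=(x(u)-y)/u$. Therefore $u\pi_m'$ is the posterior covariance of $H$ with the indicator of label $m$. Since $\|H\|_2\le2\|Z\|_4^2\le4d$,

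$$\mathbb E\sum_m|\pi_m'(u)|\le\frac1u\,\mathbb E\big[|H_1-H_2|\,\mathbf 1_{M_1\ne M_2}\big]\le\frac{8d\sqrt\eta}{u}.$$

Thus $T=\int_{\tau_0}^\tau\sum_m|\pi_m'|\,du$ satisfies $\mathbb ET\le2d\sqrt\eta\log(1/\eta)\le Cd\eta^{2/5}$.

**The coupling.** Given the trajectory, draw maximally coupled labels $L\sim\pi(\tau)$ and $M\sim\pi(\tau_0)$. Draw $Y$ from its posterior given $M$ and $x(\tau_0)$. Then $(M,Y)$ has the required law, and $\mathbb E|X-Y|\le2\tau_0\sqrt d$.

Comparing through $x(\tau)$ and $x(\tau_0)$ gives $\|\mu_L-\mu_M\|_2\le\sqrt d\,(2\sigma+3\tau)$. Since $\Pr(L\ne M)\le\mathbb ET$,

$$\mathbb E|\mu_L-\mu_M|\le Cd(\sigma+\tau)\eta^{1/5}. \tag{5}$$

Let $\mathcal G$ be the event that $\pi_L(u)\ge1/2$ throughout $[\tau_0,\tau]$. We have $\mathbb E[1-\pi_L(\tau)]\le2\eta$, so Markov's inequality gives

$$\Pr(\mathcal G^c)\le8\eta+4\,\mathbb ET\le Cd\eta^{2/5}.$$

**Comparison with one mode.** Let $x^*$ follow the field $v_L$ from $x^*(\tau)=x(\tau)$. Conditionally on $L=m$, it is an exact trajectory for $p_m$. Write $f^*$ and $\hat\mu^*$ for its predictions and readout. Then $\mathbb E|\hat\mu^*-\mu_L|\le E_0$.

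For $u\ge b$ we have $0\preceq\nabla v_m\preceq I/u$. The lower bound is log-concavity, and the upper bound holds for every Gaussian convolution. So $v_m$ is monotone, and for $b\le u\le\tau$,

$$|x(u)-x^*(u)|\le\int_u^\tau|v-v_L|(x(u'),u')\,du'.$$

On $\mathcal G$, and for $u'\ge\tau_0$, the integrand is at most $2\sum_m\pi_m|v-v_m|$. By (4),

$$\mathbb E\big[\mathbf 1_{\mathcal G}|x(u)-x^*(u)|\big]\le4\tau\sqrt{d\eta}\qquad\text{for }\max(b,\tau_0)\le u\le\tau .$$

The map $x\mapsto x-(u^2-b^2)v_m(x,u)/u$ is 1-Lipschitz. Using (4) again, we get $\mathbb E[\mathbf 1_{\mathcal G}|f_b-f^*|]\le8\tau\sqrt{d\eta}$ at every node with $u\ge\tau_0$.

At a node with $u<\tau_0$, we have $b<\tau_0$. There $f_b$ and $f^*$ are within $2\tau_0\sqrt d$, in $L^2$, of $x(\tau_0)$ and $x^*(\tau_0)$ respectively, and the last display applies at $\tau_0$.

Finally, comparison through $x(\tau)$ gives $\|f_b-f^*\|_2\le4\tau\sqrt d$ at every node. Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ by $Cd\tau\eta^{1/5}$. Hence $\mathbb E|\hat\mu-\hat\mu^*|\le CAd\tau\eta^{1/5}$. Adding (5) and the bound on $\mathbb E|X-Y|$ proves the lemma. $\square$

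**Proof of Lemma A.2.** We write $f^{(n)}$ as a sum of divergences of contracted cumulants, and then bound each term.

Let $e^{-V}$ be the density of $\rho Y+Z$. For a list of indices $I$, let $\kappa_I$ denote the corresponding cumulant entry. Subsets of a list refer to positions in it. Define

$$\delta_iF=(\partial_iV)F-\partial_iF=-e^V\partial_i(e^{-V}F),\qquad\mathcal D=\partial_\rho+D\cdot\nabla .$$

The operators $\delta_i$ commute, and we write $\delta_I$ for their product over $I$. We have $f^{(n)}=\mathcal D^nD$ along the trajectory, and

$$\partial_i\kappa_I=\rho\kappa_{Ii},\qquad\nabla V=z-\rho D,\qquad\nabla^2V=\mathrm{Id}-\rho^2\kappa_2,\qquad\nabla^jV=-\rho^j\kappa_j\quad(j\ge3).$$

Put $\theta=2\sqrt{P_\rho}$, so that $\rho\theta\le2$. By Lemma A.4, all flattenings of $\kappa_j$ have norm at most $j!\,\theta^j$.

**Step 1: differentiation rules.** Applying $\mathcal D$ to the posterior exponent $\rho\langle z,y\rangle-\rho^2|y|^2/2$ gives $\langle\nabla V,y-D\rangle-\rho|y-D|^2$, up to a term independent of $y$. The posterior cumulant generating function $\Lambda(s)$ therefore satisfies

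$$\mathcal D\Lambda(s)=\langle\nabla V,\nabla_s\Lambda-D\rangle-\rho\Delta_s\Lambda-\rho|\nabla_s\Lambda-D|^2,$$

up to a term independent of $s$. Differentiating at $s=0$ gives

$$\mathcal D\kappa_I=\sum_i\delta_i\kappa_{Ii}-\rho\sum_{\emptyset\ne S\subsetneq I}\sum_i\kappa_{Si}\,\kappa_{(I\setminus S)i}. \tag{6}$$

In particular, $\mathcal DD_i=\sum_l\delta_l\kappa_{il}$, and so $\mathcal D\partial_iV=-\rho\sum_l\delta_l\kappa_{il}$. The product rule reads

$$G\,\delta_iF=\delta_i(GF)+F\,\partial_iG. \tag{7}$$

Together with $\mathcal D\partial_i=\partial_i\mathcal D-\rho\sum_l\kappa_{il}\partial_l$, these give $\mathcal D\delta_iF=\delta_i\mathcal DF-\rho\sum_l\delta_l(\kappa_{il}F)$. By induction on $|I|$, using (7),

$$\mathcal D\delta_IF=\delta_I\mathcal DF-\sum_{\emptyset\ne S\subseteq I}\rho^{|S|}\sum_l\delta_l\delta_{I\setminus S}(\kappa_{Sl}F). \tag{8}$$

**Step 2: diagrams.** A *diagram* is an ordered list of vertices with legs, some of which are paired into edges between distinct vertices. One unpaired leg is the *root*, and the other unpaired legs are *exits*. A leg is *incoming* if it is the root or is paired with an earlier vertex. Otherwise it is *outgoing*. We require every vertex to have at least one leg of each kind.

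Place $\kappa_j$ at each vertex with $j$ legs and contract along the edges. This gives a tensor $T_{aI}$, with root index $a$ and exit indices $I$. The value of the diagram $\Gamma$ is the vector $[\Gamma]_a=\sum_I\delta_IT_{aI}$.

Thus $\mathcal DD$ is the value of a single vertex with a root and one exit. By (6)–(8), applying $\mathcal D$ to $\rho^\ell[\Gamma]$ gives the sum over the following operations.

0. Differentiate $\rho^\ell$.
1. Add an exit to a vertex.
2. Add an edge between an ordered pair of distinct vertices, with factor $\rho$.
3. Split the legs of a vertex into two nonempty sets and join the two resulting vertices by an edge, with factor $-\rho$.
4. Join $g\ge1$ exits to a new last vertex that has one new exit, with factor $-\rho^g$.

Each result is again a diagram. This needs checking only for operation 3. In any such split, some incoming leg and some outgoing leg lie in different parts. Put the two new vertices in the position of the old one, with the part containing that incoming leg first. The new edge supplies the other kind of leg to each.

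Consider a term $\gamma\rho^\ell[\Gamma]$ of $\mathcal D^nD$. Let it have vertex degrees $j_1,j_2,\dots$, total degree $J$, and $r\ge1$ exits. Each operation increases $J-\ell$ by one, $J+r$ by at most two, and $r$ by at most one. Hence

$$J=n+1+\ell,\qquad J\le2n,\qquad r\le n,$$

and there are at most $n$ vertices.

Give the term the weight $|\gamma|\,r!\prod_ij_i!$. Summed over their choices, operations 0, 1 and 2 multiply the weight by at most $n$, $6n^2$ and $9n^2$. Operations 3 and 4 multiply it by, respectively,

$$\sum_i\sum_{g=1}^{j_i-1}(g+1)(j_i-g+1)\le8n^3,\qquad\sum_{g=1}^r(g+1)(r-g+1)\le2n^3 .$$

The terms of $\mathcal D^nD$ therefore have total weight at most $(26n^3)^n$.

**Step 3: the norm of a diagram.** For smooth compactly supported $F$ and $G$,

$$\mathbb E[\delta_IF\;\delta_{I'}G]=\mathbb E\,\partial_s^I\partial_t^{I'}\Big[F(z+t)\,G(z+s)\,e^{V(z+s+t)-V(z+s)-V(z+t)+V(z)}\Big]_{s=t=0}. \tag{9}$$

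To see this, write $\delta_IF=e^{V(z)}\partial_s^I(e^{-V}F)(z-s)|_{s=0}$, do the same for $G$, and translate $z$ by $s+t$ in the integral. Cutoffs extend (9) to the entries of $T$. Indeed, at fixed $\rho$ the cumulants of order at least two are bounded, $\nabla V$ is Lipschitz, and $z$ has all moments.

Apply (9) to $\mathbb E|[\Gamma]|^2$, which involves two copies of $T$. The exponent in (9) vanishes when $s=0$ or $t=0$. So in each term of the expansion, every exit index does one of two things. It differentiates a vertex of the opposite copy, or it belongs to a factor $\nabla^gV$ that contains exits from both copies. There are at most $n$ such factors, so the expansion has at most $(2n)^{2n}$ terms.

In each term, list the vertices of the first copy in order, then the $V$ factors, then the vertices of the second copy in reverse order. Treat the first root as the input and the second root as the output. Every factor now has an incoming and an outgoing leg. Read in this order, each factor applies one of its flattenings, tensored with the identity on the other open legs. The term is the trace of the resulting $d\times d$ matrix. Its absolute value is at most $d$ times the product of the flattening norms.

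Degrees stay at most $3n$, so each derivative on a vertex multiplies its norm bound by at most $3n\rho\theta\le6n$. A factor $\nabla^gV$ has flattening norms at most $g!\,2^g\le(6n)^g$. This includes $g=2$, because $0\preceq\nabla^2V\preceq\mathrm{Id}$. There are at most $2n$ exit indices, so

$$\|\rho^\ell[\Gamma]\|_2\le\sqrt d\,(12n^2)^n\Big(\prod_ij_i!\Big)\,\|\rho^\ell\theta^J\|_2 .$$

Finally, $\rho^\ell\theta^J\le2^n\theta^{n+1}$. Summing with the weight bound of Step 2 proves the lemma. $\square$

**Proof of Lemma A.3.** Rescale so that $\sigma=1$, and center $Y$. We use two published results.

- Every log-concave law on $\mathbb R^d$ has Poincaré constant at most $C\log(2d)\,\|\mathrm{Cov}\|_{\rm op}$ [13].
- If $W$ is isotropic and log-concave and $\rho\le c/\log(2d)$, then $\|\mathrm{Cov}(W\mid\rho W+Z)\|_{\rm op}\le2$ except with probability $e^{-c/\rho^2}$ [14, Theorem 61, with $t=\rho^2$].

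We first extend the second result to $\Sigma=\mathrm{Cov}(Y)\preceq I$. Define the commuting matrices

$$S=(1+\rho^2)^{1/2}(I+\rho^2\Sigma)^{-1/2},\qquad R=(I-\Sigma)(I+\rho^2\Sigma)^{-1}.$$

They satisfy $S\Sigma S+R=I$ and $I+\rho^2R=S^2$. With an independent $G\sim\mathcal N(0,R)$, the vector $W=SY+G$ is isotropic and log-concave. Its observation is

$$O=\rho W+Z=S(\rho Y+\tilde Z),$$

where $\tilde Z$ is standard Gaussian and independent of $Y$. Gaussian conditioning gives $\mathbb E[W\mid Y,O]=S^{-1}Y+\rho RS^{-2}O$. By the law of total covariance,

$$\mathrm{Cov}(W\mid O)\succeq S^{-1}\,\mathrm{Cov}(Y\mid O)\,S^{-1}.$$

Since $\|S\|_{\rm op}^2\le2$, we get $\|\kappa_2\|_{\rm op}\le4$ except with probability $e^{-c/\rho^2}$. On the exceptional event we use $P_\rho\le\rho^{-2}$. Thus

$$\mathbb EP_\rho^{\,n+1}\le(C\log 2d)^{n+1}+\rho^{-2(n+1)}e^{-c/\rho^2}\le(Cn)^{n+1}.\qquad\square$$

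**Proof of Lemma A.4.** The cumulant generating function $\Lambda$ is finite near zero, by the Poincaré inequality. Define symmetric tensor polynomials $A_\alpha$ by

$$e^{\langle s,y\rangle-\Lambda(s)}=\sum_{\alpha\ge0}\langle A_\alpha(y),s^{\otimes\alpha}\rangle .$$

For $\alpha\ge1$ they have mean zero, and $\partial_i\langle A_\alpha,U\rangle=\langle A_{\alpha-1},U(e_i,\cdot)\rangle$ for symmetric $U$. Iterating the Poincaré inequality gives $\mathbb E\langle A_\alpha,U\rangle^2\le P^\alpha\|U\|_F^2$. Hence the matrix $G_{\alpha\beta}=\mathbb E[A_\alpha\otimes A_\beta]$ has operator norm at most $P^{(\alpha+\beta)/2}$. Moreover,

$$\Lambda(s+t)-\Lambda(s)-\Lambda(t)=\log\Big(1+\sum_{\alpha,\beta\ge1}\langle G_{\alpha\beta},s^{\otimes\alpha}\otimes t^{\otimes\beta}\rangle\Big).$$

The coefficient of bidegree $(\alpha,\beta)$ on the left is $\kappa_{\alpha+\beta}/(\alpha!\,\beta!)$. On the right, it is a sum indexed by pairs of compositions of $\alpha$ and $\beta$, of which there are at most $2^{\alpha+\beta}$. Each term is a tensor product of $G$ matrices, symmetrized on each side, with a coefficient of modulus at most one. Each therefore has norm at most $P^{(\alpha+\beta)/2}$. Since $\alpha!\,\beta!\le(\alpha+\beta)!$, the claim follows. $\square$

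## B Proof of the Lower Bounds

**Proof of Theorem 3(a).** The threshold $\sqrt{\log N}$ is familiar from learning mixtures [15]. We use a standard random coding argument.

Draw $N=8^d$ independent means from $\mathcal N(0,I)$ and give them equal weights. Let $\chi^2=\int(p-p')^2/p'$. A Gaussian integral gives $\mathbb E\chi^2=(2^d-1)/N$, so $\chi\le2\cdot2^{-d}$ with probability at least $3/4$.

The difference of two means has density at most $(4\pi)^{-d/2}$. A ball of radius $\sqrt d/200$ has volume at most $(2\pi e)^{d/2}200^{-d}$. So some pair of means is that close with probability at most $\frac12(64/170)^d<1/4$. Fix means for which $\chi\le2\cdot2^{-d}$ and no pair is that close.

The denoiser of $p'$ is $D'(x)=2x/(2+u^2)$. Let $D$ be the denoiser of $p$, and let $\varphi_u$ be the density of $uZ$. Then

$$q_u(x)\,(D-D')(x)=\int(y-D'(x))\,\varphi_u(x-y)\,(p-p')(y)\,dy .$$

Since $\mathbb E|y-D'(y+uZ)|\le|y|+\sqrt d$, integration and Cauchy–Schwarz give, for every $u$,

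$$\mathbb E_{q_u}|D-D'|\le\int(|y|+\sqrt d)\,|p-p'|\,dy\le3\sqrt d\,\chi .$$

This is at most $N^{-1/4}$ for large $d$.

Convolution with $\mathcal N(0,(1-1/k)I)$ does not increase $W_1$. It maps $p^{(k)}$ to $p$, and $p'^{(k)}$ to $\mathcal N(0,(1+1/k)I)$. Testing with the function $|y|$ gives

$$W_1(p^{(k)},p'^{(k)})\ge\big(\sqrt2-\sqrt{1+1/k}\big)\,\mathbb E|Z|-\sqrt{2d}\,\chi\ge c_k\sqrt d$$

for large $d$. $\square$

**Proof of Theorem 3(b).** Put $A=\sum_j|a_j|$. For $\mathcal N(\mu,\lambda)$ we have $\hat\mu-\mu=\sqrt\lambda\,F(\tau^2/\lambda)\,\xi$, where

$$F(t)=\sum_ja_j\big(1+t\,u_j^2/\tau^2\big)^{\pm1/2}.$$

The sign is positive for states and negative for predictions. Thus $F(0)=1$, and $|F|\le2A$ on the complex disc $|t|\le3/4$. The accuracy assumption gives $|F|\le\varepsilon K$ on $[K^{-2},1/4]$.

By Cauchy's estimate, the Taylor polynomial of $F$ of degree $J$ differs from $F$ by at most $A3^{-J}$ on that interval. Chebyshev's bound on the growth of a polynomial outside an interval now gives

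$$1\le\big(\varepsilon K+A3^{-J}\big)\Big(\frac{1+2/K}{1-2/K}\Big)^J\le\big(\varepsilon K+A3^{-J}\big)\,e^{5J/K}.$$

Take $J=\lfloor(K/10)\log(1/\varepsilon)\rfloor$, so that $e^{5J/K}\le\varepsilon^{-1/2}$. Since $\varepsilon K\le\sqrt\varepsilon/2$ and $\sqrt\varepsilon\le1/8$,

$$A\ge\tfrac12\sqrt\varepsilon\;3^J\ge\tfrac16\sqrt\varepsilon\;\varepsilon^{-K/10}\ge\varepsilon^{1-K/10}.\qquad\square$$
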